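# Computing latent correlations by matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Gaussian copula models describe dependence among continuous, binary and zero-inflated variables, and they are fitted through the matrix of Kendall's $\tau$. For $n$ samples and $p$ variables, this matrix is computed pair by pair in about $np^2$ operations, whereas a Pearson or Spearman matrix is one matrix product. We determine how many products of transformed data matrices the latent correlation estimator needs. On data from the model, reproducing it to accuracy $\varepsilon$ takes $1+\min\{n,(n\varepsilon)^{-2}\}$ products, up to logarithmic factors. In particular, accuracy $1/n$, the square of the statistical error, is available at nearly the cost of a Pearson matrix. The matching lower bound uses no complexity hypothesis. We also classify exact computation for all rank statistics built from patterns of bounded size. Either the statistic is a polynomial in the sample size and the joint moments of the ranks, or it needs $\Omega(n/\log n)$ products. Every nonconstant rank U-statistic is of the second kind.

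## 1 Introduction

High-throughput studies record thousands of variables on thousands of samples, mixing continuous measurements, binary indicators and abundances with many zeros. Latent Gaussian copula models place all of these on one Gaussian scale (Liu et al., 2009; Fan et al., 2017; Yoon et al., 2020). The latent correlation matrix is estimated by computing Kendall's $\tau$ for each pair of variables and inverting a bridge function.

The inversion used to be the expensive step. Yoon et al. (2021) replaced it by interpolation, and Huang et al. (2021) refined the grids. What remains is Kendall's $\tau$ itself. On the American Gut data, Yoon et al. (2021) report 321 seconds for the whole estimate and 318 seconds for Kendall's $\tau$ alone. Each pair is sorted separately (Knight, 1966), which gives up the matrix algebra that makes Pearson and Spearman correlations fast (Nagler, 2018).

Here we ask how many matrix products are needed to reproduce the estimator when each column may first be transformed by arbitrary scores. For continuous and truncated data from the model, the answer has three regimes.

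| Accuracy | Products needed and sufficient, up to logarithmic factors |
|---|---|
| $\varepsilon\ge n^{-1}$ | $1$ |
| $n^{-3/2}\le\varepsilon\le n^{-1}$ | $(n\varepsilon)^{-2}$ |
| $0\le\varepsilon\le n^{-3/2}$ | $n$ |

For $p\le n$, the first line lowers the cost of accuracy $1/n$ from $np^2$ to $np^{1.372}$, up to logarithmic factors. One might hope to avoid the last line by using another rank statistic. Our second result identifies all pattern statistics for which this is possible: they are the polynomials in Spearman-type moments.

The algorithm combines multiwavelet decompositions of integral operators (Beylkin et al., 1991; Alpert, 1993) with random-sign sketches (Alon et al., 1999; Indyk and McGregor, 2008). The lower bound is a communication argument, related to worst-case bounds for inversion counting (Ajtai et al., 2002) and gap Hamming distance (Woodruff, 2004). Ours holds on samples from the model, with both empirical margins given for free. Even-Zohar and Leng (2021) and Dudek and Gawrychowski (2020) study the cost of pattern statistics for a single pair. Our classification separates statistics that are equally cheap in that setting.

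Section 2 reviews the estimator and its computation. Section 3 presents the algorithm and its error bound. Section 4 gives the lower bound and the classification, and Section 5 discusses their scope. All proofs are in the Supplementary Material below.

## 2 Latent correlations and their computation

### 2.1 Model for mixed data

**Definition 1 (Mixed model).** Let $Z_1,\dots,Z_n$ be independent $\mathrm N_p(0,\Sigma)$ vectors with $\sigma_{jj}=1$, and let each $G_j$ be strictly increasing. Column $j$ is

- continuous (C) if $x_{ij}=G_j(Z_{ij})$;
- binary (B) if $x_{ij}=1(Z_{ij}>\Delta_j)$;
- truncated (T) if $x_{ij}=1(Z_{ij}>\Delta_j)G_j(Z_{ij})$, with $G_j>0$ on $(\Delta_j,\infty)$.

### 2.2 Bridge function

For two columns $x,y$, put
$$K=\sum_{i<i'}\operatorname{sign}(x_i-x_{i'})\operatorname{sign}(y_i-y_{i'}),\qquad \widehat\tau=K\Big/\binom n2 .$$
The bridge function is defined by $\mathbb E\widehat\tau_{jk}=F(\sigma_{jk};\Delta_j,\Delta_k)$. It is strictly increasing in its first argument (Fan et al., 2017; Yoon et al., 2020). The estimator is $\widehat r_{jk}=F^{-1}(\widehat\tau_{jk};\widehat\Delta_j,\widehat\Delta_k)$, where $\Phi(\widehat\Delta_j)$ is the observed proportion of zeros. We set $F^{-1}=\pm1$ beyond the range of $F$.

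### 2.3 Existing computation

Pairwise sorting gives all $\widehat\tau_{jk}$ in time $O(np^2\log n)$. Write $\mathrm{MM}(n,p)$ for the time to multiply a $p\times n$ by an $n\times p$ matrix. For $p\le n$, it is at most $np^{\omega-1+o(1)}$, where $\omega<2.372$ (Alman et al., 2025). A recent preprint gives $\omega\le9/4$ (OpenAI, 2026).

Averaging over $\ell n$ random pairs of samples (Blom, 1976) takes time $O(\ell\,\mathrm{MM}(n,p))$ and has error of order $(\ell n)^{-1/2}$. It therefore needs $\ell$ of order $n$ to reach accuracy $1/n$. That accuracy is the size of the degenerate term in the decomposition of Hoeffding (1948). For independent continuous variables, it is reached by two thirds of Spearman's $\rho$ (Hájek and Šidák, 1967). This approximation relies on independence and cannot be refined by further computation.

## 3 Computation via matrix products

### 3.1 Product schemes

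**Definition 2 (Product scheme).** A *score* assigns to each entry $x_i$ of a column an integer $f(x_i)$ with $O(\log n)$ bits. It may depend on $x_i$, on the type of the column, and on all its sorted values. A *scheme with $L$ products* uses scores $f_l,g_l$ to form
$$P_l(j,k)=\sum_{i=1}^n f_l(x_{ij})g_l(x_{ik}),\qquad l=1,\dots,L .$$
For each $(j,k)$, it returns an arbitrary function of $P_1(j,k),\dots,P_L(j,k)$ and the two sorted columns. The scheme may depend on $n$ and on a random seed independent of the data.

Each $P_l$ is one matrix product. Up to rounding, scores are exactly the transformations of a column that commute with relabeling the samples. They include standardized values, ranks, normal scores and indicators of quantile bins.

### 3.2 Error bound

**Theorem 1.** *Fix $\delta\in(0,1)$ and $\beta\ge1$. Let the data follow Definition 1 with arbitrary types and thresholds, $p\le n^\beta$, and $|\sigma_{jk}|\le1-\delta$ for $j\ne k$. There is $C=C(\delta,\beta)$ such that the following holds for $n\ge C$ and every integer $1\le\ell\le n$. Algorithm 1 uses at most $C\ell\log^5n$ products, runs in time $\ell(\log n)^C\,\mathrm{MM}(n,p)$, and with probability at least $1-n^{-\beta}$ satisfies*
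$$\max_{j\ne k}|\widetilde\tau_{jk}-\widehat\tau_{jk}|\le\frac{(\log n)^C}{n\sqrt\ell}.$$
*It is exact for pairs that include a binary variable.*

Up to logarithmic factors, Theorem 1 improves on sampling pairs by a factor $\sqrt n$ at the same cost. The same scores serve all pairs, whatever their correlations, and the bound is uniform in the proportions of zeros.

### 3.3 Implementation

We first remove the ties. Call a sample *active* in a column if the column is continuous, or if it is truncated and the entry is positive. Let $R_i\in\{1,\dots,n_+\}$ be the rank among the $n_+$ active samples, with $R_i=0$ for inactive samples. Put $s(i,i')=\operatorname{sign}(R_i-R_{i'})$ when both samples are active, and $s(i,i')=0$ otherwise. Let $o_i=1(x_i>0)$ for types B and T, and $o_i=0$ for type C.

Then $\operatorname{sign}(x_i-x_{i'})=o_i-o_{i'}+s(i,i')$. Writing $R',s',o'$ for the corresponding quantities of $y$, we obtain
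$$K=\sum_i o_i\sum_{i'}\operatorname{sign}(y_i-y_{i'})+\sum_i o'_i\sum_{i'}s(i,i')+K^+,\qquad K^+=\frac12\sum_{i,i'}s(i,i')s'(i,i').\tag{1}$$
The first two terms take one product each, and $K^+=0$ if either column is binary.

To approximate $K^+$, take $q=\lceil C_0\delta^{-1}\log n\rceil$, with $C_0$ from Lemma 3. Let $\mathcal Q\subset L^2(0,1]$ consist of the functions that are polynomials of degree at most $q$ on each half of $(0,1]$. Let $e(t)\in\mathbb R^{2q+2}$ list its orthonormal basis of Legendre polynomials on the halves, with $e=0$ outside $(0,1]$. Define matrices $A$ and $B$ by two $L^2$ projections of $\operatorname{sign}(t-t')$:

- $e(t)^\top Ae(t')$ is the projection on polynomials of degree at most $q$ in each variable;
- $e(t)^\top(A+B)e(t')$ is the projection on $\mathcal Q\otimes\mathcal Q$.

Let $d=\lceil\log_2n\rceil$ and $I_0=(0,2^d]$. For a dyadic interval $I=(t_I,t_I+|I|]\subset I_0$ with $|I|\ge2$, put
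$$e_I(R)=\int_{R-1}^{R}e\Big(\frac{t-t_I}{|I|}\Big)\,dt .$$

Call $I$ *inner* for a column if $I$ and both its neighbors of the same length lie in $(0,n_+]$. At each length, at most three other intervals meet $(0,n_+]$. We form four families at each length: one holds all inner intervals, and the other three hold at most one remaining interval each. For these families $\gamma$, set $B_\gamma=B$. Add a last family $\{I_0\}$ with $B_\gamma=A$.

**Algorithm 1 (Multiscale sketch).**

1. Compute the first two terms of (1) for all pairs.
2. Draw independent uniform signs $\xi_I,\xi'_I$ for all dyadic intervals. For all families $\gamma,\gamma'$ and all pairs of columns, compute by matrix multiplication
$$S_{\gamma\gamma'}=\sum_i\Big(\sum_{I\in\gamma}\xi_Ie_I(R_i)\Big)\Big(\sum_{J\in\gamma'}\xi'_Je_J(R'_i)\Big)^{\!\top}.$$
3. Using the Frobenius inner product, set $Y=\frac12\sum_{\gamma,\gamma'}\langle S_{\gamma\gamma'},B_\gamma S_{\gamma\gamma'}B_{\gamma'}^\top\rangle$.
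4. Average $\ell$ independent copies of $Y$, and take the median of $O(\beta\log n)$ independent averages.
5. Substitute this median for $K^+$ in (1) and divide by $\binom n2$ to get $\widetilde\tau$.

The corresponding latent correlation is $\widetilde r_{jk}=F^{-1}(\widetilde\tau_{jk};\widehat\Delta_j,\widehat\Delta_k)$. The method is accurate because $B$ annihilates polynomials of degree below $q$. On inner intervals it cancels the smooth copula density, so the random signs act only on sampling noise.

## 4 Optimality assessment

### 4.1 Lower bound on data from the model

**Theorem 2.** *Fix a pair of type CC, TC or TT, with latent correlation $r\in(-1,1)$ and finite truncation thresholds. There is $c>0$ such that, for all large $n$ and all $\varepsilon\ge0$, every scheme whose output is within $\varepsilon$ of $\widehat\tau$ with probability at least $1/2$ satisfies*
$$L+1\ge\frac{c\,\min\{n,(n\varepsilon)^{-2}\}}{\log n}.$$

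The constant depends on the model parameters and on the constant in the bit length of the scores. The bound holds even if the scheme is designed for the true parameters. Together, Theorems 1 and 2 give the table in the introduction.

**Corollary 1.** *(i) If the thresholds lie in a fixed bounded interval, the error bound of Theorem 1 holds for $\max_{j\ne k}|\widetilde r_{jk}-\widehat r_{jk}|$, with a larger $C$ and probability tending to one.*

*(ii) In the setting of Theorem 2, let $L^*\ge1$ be the least number of products that reproduces $\widehat r$ within $\varepsilon$ with probability $2/3$. For some $C$, all large $n$ and all $\varepsilon\ge0$,*
$$(\log n)^{-C}\le\frac{L^*}{1+\min\{n,(n\varepsilon)^{-2}\}}\le(\log n)^C .$$

### 4.2 Exact computation of rank statistics

Consider data without ties, with ranks $R_i,R_i'$.

**Definition 3 (Pattern statistic).** A *kernel of order $l$* assigns a rational number to each set of $l$ points in the plane, depending only on the relative orders of their coordinates. A *pattern statistic of order at most $m$* is $T=\sum_{l=0}^m\sum_{|E|=l}h_l(E)$, where $E$ runs over subsets of the sample and $h_l$ is a kernel. A *moment polynomial* is a polynomial with rational coefficients in $n$ and finitely many moments
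$$M_{st}=\sum_iR_i^s(R_i')^t,\qquad s,t\ge1 .$$

**Theorem 3.** *Let $T$ be a pattern statistic.*

*(a) If $T$ is a moment polynomial, a bounded number of products computes it exactly.*

*(b) Otherwise there is $c>0$ such that, for all large $n$, any deterministic scheme that computes $T$ on all samples of size at most $n$ uses at least $cn/\log n$ products at one of these sizes.*

*(c) If $T=\sum_{|E|=m}h(E)$ with $h$ nonconstant, then $T$ is not a moment polynomial.*

Since $n$ products reveal the entire rank permutation, there is no intermediate case, up to a logarithm. After normalization, Spearman's $\rho$ falls under (a). Part (c) places Kendall's $\tau$, Hoeffding's $D$, the Bergsma–Dassios $\tau^*$ and the unbiased version of Spearman's $\rho$ under (b).

The same construction has a consequence for unrestricted algorithms.

**Corollary 2.** *Let $T$ be a pattern statistic that is not a moment polynomial. If any algorithm computes its $p\times p$ matrix exactly in time $n^{o(1)}\mathrm{MM}(n,p)$, then the four-term arithmetic progressions in a subset of $\{1,\dots,N\}$ can be counted in time $N^{(1+\omega)/2+o(1)}=O(N^{1.69})$.*

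Dudek et al. (2026) introduced progressions as a source of hardness. Their quadratic hardness hypothesis has since been refuted (Alman et al., 2026; Fischer, 2026), and we do not assume it. We know of no algorithm that reaches the exponent in Corollary 2.

## 5 Discussion

Yoon et al. (2021) observed a connection between the statistical and the computational accuracy of latent correlations. For the step that remains after interpolation, the connection is quantitative. The estimator can be reproduced to the square of its statistical error at nearly the cost of a Pearson matrix, and any polynomial improvement requires polynomially many products.

Theorems 2 and 3 concern product schemes. They do not cover methods that sample pairs of observations or combine information across matrix entries. We have not determined whether an unrestricted algorithm can compute the exact matrix in time $np^{2-c}$ for $p\le n$. The results are also asymptotic. We have not optimized the logarithmic factors, and we claim no speed-up at current sample sizes. Correlations approaching $\pm1$ and ordinal variables with many levels would need further arguments.

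## Supplementary Material

### S1 Proofs of the theorems and corollaries

Matrix norms are Frobenius norms. In the proofs of Theorem 1 and Lemma 2, $\lesssim$ hides a factor $(\log n)^{C(\delta,\beta)}$.

**Proof of Theorem 1.** Fix two nonbinary columns and put $D_{IJ}=\sum_ie_I(R_i)e_J(R_i')^\top$. Then
$$S_{\gamma\gamma'}=\sum_{I\in\gamma,\,J\in\gamma'}\xi_I\xi'_JD_{IJ}.$$
Averaging over the signs and applying Lemma 1 to both columns gives
$$\mathbb E_\xi Y=\frac12\sum_{\gamma,\gamma'}\ \sum_{I\in\gamma,\,J\in\gamma'}\langle D_{IJ},B_\gamma D_{IJ}B_{\gamma'}^\top\rangle=K^+ .$$

If neither family is inner, the corresponding term of $Y$ does not depend on the signs. If $\gamma$ is inner, Lemma 1 bounds its absolute value by $\|\Pi S_{\gamma\gamma'}\|^2$.

For scalars, the inequality $\mathbb E(\sum\xi_Ia_I)^4\le3(\sum a_I^2)^2$, applied twice with Minkowski's inequality, gives $\mathbb E(\sum\xi_I\xi'_Ja_{IJ})^4\le9(\sum a_{IJ}^2)^2$. Apply this to each matrix entry and use Minkowski's inequality again. On the event of Lemma 2,
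$$\big(\mathbb E_\xi\|\Pi S_{\gamma\gamma'}\|^4\big)^{1/2}\le3\sum_{I\in\gamma,\,J\in\gamma'}\|\Pi D_{IJ}\|^2\lesssim n .$$
The case of inner $\gamma'$ is symmetric. There are $(4d+1)^2$ terms, so the standard deviation of $Y$ given the data is $\lesssim n$.

By Chebyshev's inequality, an average of $\ell$ copies has error $\lesssim n/\sqrt\ell$ with probability at least $3/4$. The median has this error except with probability $n^{-3\beta-1}$. A union bound over pairs and division by $\binom n2$ give the error bound.

Each copy uses $(4d+1)^2(2q+2)^2=O(\log^4n)$ products. Round the scores to multiples of $n^{-5}$ and rescale them to integers with $O(\log n)$ bits. This changes $Y$ by $\lesssim n^{-3}$, which is negligible. Forming the scores and evaluating $Y$ takes $\lesssim np+p^2$ operations per copy. ∎

**Proof of Theorem 2.** We use a case of the Kolmogorov–Rogozin inequality (Rogozin, 1961). Let $b_i$ be independent bits with success probabilities in $[1/3,2/3]$, and suppose at least $k$ coefficients satisfy $|a_i|\ge a>0$. For every interval $E$,
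$$\mathbb P\Big(\sum_ia_ib_i\in E\Big)\le\frac{C(1+|E|/a)}{\sqrt k}.\tag{2}$$

Let $N=\min\{n,(n\varepsilon)^{-2}\}$ and suppose $(L+1)\log n<cN$. In particular, $N\to\infty$. Put $G=\lfloor\theta N\rfloor$. We choose $\theta$ small at the end, and then $c$. All other constants are independent of these two. Fix the seed.

*Step 1: independent swaps in the sample.* Choose $t$ above the thresholds and $\eta>0$ with $|r|\eta^2/(1-r^2)\le\log2$. Split $[t,t+\eta]$ into four consecutive equal intervals $E_1,\dots,E_4$.

With probability tending to one, at least $c_1n$ samples have first latent coordinate in $[t,t+\eta]$. Condition on all first coordinates. In increasing order, form from these samples $G$ groups, each made of four consecutive blocks of size $s_0=\lfloor c_1n/(4G)\rfloor\ge1$. Within each group, match block 1 with block 3 to form *odd pairs*, and block 2 with block 4 to form *even pairs*.

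Call an odd pair usable if one of its second latent coordinates lies in $E_1$ and the other in $E_3$. For even pairs, use $E_2$ and $E_4$. Pairs are usable independently, each with probability at least some $c_2>0$.

A variable in $[0,s_0]$ with mean at least $c_2s_0$ is at least $c_2s_0/2$ with probability at least $c_2/2$. Thus each group has $s=\lceil c_2s_0/2\rceil$ usable pairs of each parity with probability at least $c_2^2/4$. With probability tending to one, at least $G'=\lceil c_2^2G/8\rceil$ groups do. Select the first $G'$ such groups, and in each the first $s$ usable pairs of each parity.

The selection depends only on the unordered second coordinates of the pairs. Condition on everything except whether each selected pair is concordant. The remaining concordance bits are independent. A pair with latent coordinates $x<x'$ and $y<y'$ has odds
$$\exp\{r(x'-x)(y'-y)/(1-r^2)\}\in[1/2,2].$$
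Both sorted columns are now fixed. Let $u$ and $w$ collect the odd and even bits, and let $U_g$ and $W_g$ be their sums in group $g$.

*Step 2: the statistic as a function of the bits.* Each term of $K$ depends on at most two bits. Switching a bit from 0 to 1 adds $(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'})$ to the counting measure of the sample.

The mixed difference of $K$ in an odd and an even bit is therefore the product of two mixed differences of the sign function, one for each coordinate. The second coordinates interlace, which gives $-2$. The first coordinates give $-2$ within a group and $0$ across groups. Hence
$$K(u,w)=K(u,0)+K(0,w)-K(0,0)+4\sum_gU_gW_g .\tag{3}$$

Let $\mathcal S(u)$ list $K(u,0)$ and the contributions of the selected odd pairs to the $L$ products. It takes at most $n^{C(L+1)}$ values, and the output is a function of $(\mathcal S(u),w)$.

*Step 3: two inputs with the same output.* Draw $u'$ from the conditional law of $u$ given $\mathcal S(u)$, conditionally independently of $u$ and $w$. Let $\pi$ be the success probability under the conditioning of Step 1. By Jensen's inequality, the scheme succeeds on both $(u,w)$ and $(u',w)$ with probability at least $\pi^2$. In that case (3) gives
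$$\Big|\sum_g(U_g-U_g')W_g\Big|\le\varepsilon n^2.\tag{4}$$

There is an absolute $c_3>0$ such that $\mathbb P(|U_g-z|<c_3\sqrt s)\le2/3$ for all $z$ and $s$. For large $s$, this follows from (2). For bounded $s$, it holds because each atom of $U_g$ has mass at most $2/3$.

Call $u,u'$ *close* if fewer than $G'/6$ groups have $|U_g-U'_g|\ge c_3\sqrt s$. By Hoeffding's inequality, $u$ is close to any fixed vector with probability at most $e^{-G'/18}$. Therefore, for our coupled pair,
$$\mathbb P(\text{close})\le\sum_{u'}\mathbb P(u')\frac{e^{-G'/18}}{\mathbb P\{\mathcal S=\mathcal S(u')\}}\le n^{C(L+1)}e^{-G'/18}.$$

If they are not close, at least $G's/6$ bits of $w$ have coefficients of size at least $c_3\sqrt s$ in (4). Since $G'\asymp G$ and $s\asymp n/G$, inequality (2) bounds the probability of (4) by
$$\frac{C}{\sqrt{G's}}+\frac{C\varepsilon n^2}{s\sqrt{G'}}\le\frac{C'}{\sqrt n}+C'\varepsilon n\sqrt G\le\frac{C'}{\sqrt n}+C'\sqrt\theta .$$
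Choose $\theta$ with $C'\sqrt\theta\le1/25$, and then $c$ so that $\mathbb P(\text{close})\to0$. The overall success probability is at most $1/5+o(1)$, a contradiction. ∎

**Proof of Corollary 1.** Let $(Z,Z')$ have the standard bivariate normal density $\phi_r$, and take $\Delta=-\infty$ for a continuous variable. Apply the identity $\partial_r\phi_r=\partial_1\partial_2\phi_r$ (Plackett, 1954) to each of the two samples in Kendall's kernel. Integration by parts gives, for nonbinary pairs,
$$\partial_rF=2\,\mathbb E\big[\{1+1(Z>\Delta_j)\}\{1+1(Z'>\Delta_k)\}\,\phi_r(Z\vee\Delta_j,Z'\vee\Delta_k)\big].$$
This is continuous and positive, so $F$ is uniformly bi-Lipschitz in $r$ on compact parameter sets.

By Hoeffding's inequalities for means and U-statistics, all $\widehat\tau_{jk}$ and $\widehat\Delta_j$ converge in probability to their targets, uniformly over $j,k$. Theorem 1 then gives (i).

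The estimated thresholds are functions of the sorted columns, so a scheme may apply $F$ or $F^{-1}$. The lower bound in (ii) is trivial for $\varepsilon\ge1/n$. For smaller $\varepsilon$, apply $F$ to the output and use Theorem 2.

For the upper bound, take $\ell=\lceil(\log n)^{C'}(n\varepsilon)^{-2}\rceil$ with $C'$ large, provided this is at most $n$. Otherwise use the $n$ products $\sum_i1(R_i=t)R_i'$, $1\le t\le n$, which determine $K^+$ exactly. ∎

**Proof of Theorem 3.** Part (a) holds because each $M_{st}$ is one product.

*Part (b).* For a kernel of order $m$, write $h(y_1\cdots y_m)$ for its value on points whose second coordinates, read from left to right, are $y_1,\dots,y_m$. Extend $h$ linearly to formal sums of words, and put $[v,w]=vw-wv$. For $1\le a<b\le m$, define
$$H_{ab}(y_1,\dots,y_m)=h\big(y_1\cdots y_{a-1}\,[y_a,[y_{a+1},\dots,[y_{b-1},y_b]\dots]]\,y_{b+1}\cdots y_m\big).$$
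Call $h$ *$x$-flat* if every $H_{ab}$ has zero mixed second differences in $(y_a,y_b)$, whenever all values involved are distinct. Define *$y$-flat* by exchanging the coordinates.

If the kernel of highest order is flat in both senses, Lemma 5 lets us subtract a moment polynomial and lower the order. Since $T$ is not a moment polynomial, repeating this ends at $T'=T-P$, where $P$ is a moment polynomial and the highest kernel $h$ of $T'$ is not flat. By symmetry, suppose it is not $x$-flat, and let $m\ge2$ be its order. Fix $a<b$ and distinct values $y_1,\dots,y_m,y_a',y_b'$ for which the mixed difference $\kappa$ of $H_{ab}$ is nonzero.

Take disjoint classes of samples $D_1,\dots,D_m$. Classes $D_a,\dots,D_b$ have $N$ samples each, and the others have one. Expand the bracket as a signed sum of words $\sum_\nu\epsilon_\nu\nu$. For a partial matching $\mathcal M\subset D_a\times D_b$, a word $\nu$, and vectors $v,w\in\{0,1\}^N$, construct two columns.

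- *First column.* Extend each matched pair to a cluster by adding one unused sample from each of $D_{a+1},\dots,D_{b-1}$. Every remaining sample of $D_a,\dots,D_b$ is a cluster by itself. List $D_1,\dots,D_{a-1}$, then the clusters in a fixed order, then $D_{b+1},\dots,D_m$. Order the samples within each full cluster according to $\nu$.
- *Second column.* Give class $D_l$ the value $y_l$, except that samples of $D_a$ with $v_i=1$ receive $y_a'$, and samples of $D_b$ with $w_i=1$ receive $y_b'$. Break ties by a small perturbation increasing in the sample index.

By inclusion–exclusion, $\sum_{\Lambda\subset\{1,\dots,m\}}(-1)^{m-|\Lambda|}T'(\bigcup_{l\in\Lambda}D_l)$ is the sum of $h$ over sets with one sample from each class. Multiply by $\epsilon_\nu$ and sum over $\nu$. A set whose members from $D_a,\dots,D_b$ form one cluster contributes the corresponding value of $H_{ab}$.

Every other set contributes zero. Its left-to-right order depends only on the restrictions of $\nu$ to the different clusters, so letters from different clusters may be treated as commuting. Let $l\in\{a,\dots,b-1\}$ be the largest index whose sample is outside the cluster of the sample from $D_b$. The letter $y_l$ commutes with the bracket of $y_{l+1},\dots,y_b$, so the entire bracket vanishes.

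Finally, take the mixed difference over $(v,w),(v,0),(0,w),(0,0)$. We obtain
$$\kappa\sum_{(i,i')\in\mathcal M}v_iw_{i'}=\text{a fixed signed sum of $O(1)$ values of }T'.\tag{5}$$
Each data set in (5) has at most $mN$ samples.

Now take $N=\lfloor n/m\rfloor$, the identity matching, $v$ with $\lfloor N/2\rfloor$ ones, and $w$ a unit vector. Replace the columns of each data set by their ranks. The ranks in $D_a$ do not depend on which unit vector is used, and the ranks outside $D_a$ do not depend on which $v$ is used.

Record the contribution of $D_a$ to each product of the scheme and each moment in $P$, for all data sets in (5). Two vectors $v$ with the same record give the same right side of (5) for every unit vector $w$, so they are equal. If the scheme uses at most $L$ products at each size, it follows that
$$n^{C(L+1)}\ge\binom N{\lfloor N/2\rfloor}.$$
This proves (b).

*Part (c).* We use the notation of Lemma 4. Give $n$ weight one and $M_{st}$ weight $s+t+1$. Suppose that $T$ equals a moment polynomial $P$. If the highest weight in $P$ exceeded $m$, Lemma 4 would show that the part of highest weight, evaluated at $n=1$, vanishes on an open set. That is impossible. Thus $\theta_h(\psi)=Q(\mu(\psi))$, where $Q$ is the weight-$m$ part of $P$ evaluated at $n=1$.

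Draw $n$ points from a nonnegative $\psi\in\mathcal C$. Add two points at $(x,y)\in(0,1)^2$, perturbed so that they are adjacent in both coordinates. Let $\mathcal D$ be the change in $T$ when they are switched from discordant to concordant. Only subsets containing both points contribute, so $\mathbb E\mathcal D=\binom n{m-2}\kappa_0$, with $\kappa_0$ independent of $n$.

The switch changes $M_{st}$ by $\{(R+1)^s-R^s\}\{(R'+1)^t-(R')^t\}$, where $R/n\to x$ and $R'/n\to y$. Bounded convergence gives
$$n^{3-m}\,\mathbb E\mathcal D\longrightarrow\sum_{s,t}st\,\frac{\partial Q}{\partial\mu_{st}}(\mu(\psi))\,x^{s-1}y^{t-1}.$$
A finite limit forces $\kappa_0=0$, so the right side vanishes for all $x,y,\psi$. Hence $\nabla Q=0$ on an open set and $Q$ is constant. By Lemma 4, $h$ is constant. ∎

**Proof of Corollary 2.** Let the set be $E$, and enlarge $N$ to a square $p^2$. Write a progression as $(2s-t,s,t,2t-s)$, with $s=j+pk$, $1\le j\le p$ and $0\le k<p$. Put
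$$\mathcal M_j=\{(2j-t,\,2t-j):t\in E\},\qquad v^k_i=1(i+2pk\in E),\qquad w^k_i=1(i-pk\in E).$$
Each $\mathcal M_j$ is a matching on a common range of $O(N)$ indices. The sum
$$\sum_{j,k}1(j+pk\in E)\sum_{(i,i')\in\mathcal M_j}v_i^kw_{i'}^k$$
counts the $|E|$ constant progressions once and every other progression twice.

In (5), the first column depends only on $j$ and the second only on $k$. All inner sums therefore follow from $O(1)$ matrices of $T$ and $P$, each with $O(N)$ samples and $2p$ columns. The total time is $N^{1+o(1)}p^{\omega-1}$. ∎

### S2 Supporting lemmas

Identify $\mathbb R^{2q+2}$ with $\mathcal Q$ through $e$. Let $\Pi$ project onto the orthogonal complement of the polynomials of degree below $q$.

**Lemma 1.** *We have $\|A\|,\|B\|\le1$ and $B=\Pi B\Pi$. For integers $R,\bar R\in I_0$,*
$$\operatorname{sign}(R-\bar R)=e_{I_0}(R)^\top Ae_{I_0}(\bar R)+\sum_Ie_I(R)^\top Be_I(\bar R).$$

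**Proof.** The matrices $A$ and $B$ represent orthogonal components of a function of norm one, which gives the norm bounds. If $f$ is a polynomial of degree below $q$, then $\int_0^1\operatorname{sign}(t-t')f(t')\,dt'$ is a polynomial of degree at most $q$. Both projected kernels reproduce it, so $Bf=0$. Since $B$ is skew-symmetric, $B=\Pi B\Pi$.

Project $\operatorname{sign}(t-t')$ onto the functions that are polynomials of degree at most $q$ in each variable on every dyadic square of a given side. The sign is constant on off-diagonal squares. Halving the side therefore adds exactly one rescaled copy of $e^\top Be$ on each diagonal square. Sum these increments from side $2^d$ to side one, and integrate over $(R-1,R]\times(\bar R-1,\bar R]$. The finest projection preserves this integral, which equals $\operatorname{sign}(R-\bar R)$. ∎

**Lemma 2.** *Fix a nonbinary pair in Theorem 1. With probability at least $1-n^{-3\beta-1}$, every inner family $\gamma$ and every family $\gamma'$ satisfy*
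$$\sum_{I\in\gamma,\,J\in\gamma'}\|\Pi D_{IJ}\|^2\lesssim n .$$

**Proof.** Each coordinate of $e$ is $O(\sqrt q)$ and has $O(q)$ monotone pieces. Thus the supremum and the total variation of $e$ are $\lesssim1$.

Suppose first that $|I|\le C_1\log^2n$, where $C_1$ is a large constant. The number $N_{IJ}$ of rank pairs in $I\times J$ is at most $|I|$. Hence $\|D_{IJ}\|^2\lesssim N_{IJ}^2\lesssim N_{IJ}$, and the claim follows. Assume from now on that $|I|>C_1\log^2n$.

*Step 1: replacing ranks locally.* The pairs $(U_i,V_i)=(\Phi(Z_{ij}),\Phi(Z_{ik}))$ are independent with Gaussian copula density $c_r$, where $r=\sigma_{jk}$. Apply Bernstein's inequality to intervals with endpoints in $n^{-1}\mathbb Z$, and extend by monotonicity. Outside an event of probability $\frac12n^{-3\beta-1}$, the number $N(E)$ of $U_i$ in any interval $E\subset[0,1]$ satisfies
$$\big|N(E)-n|E|\big|\le C\sqrt{1+\min\{N(E),n|E|\}}\,\log n,\tag{6}$$
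and the same holds for the $V_i$.

Let $u_I$ be the order statistic of $U$ with index $n-n_++t_I$, rounded down to a multiple of $1/n$. Take $u_I=0$ if the index is zero. Define
$$\widetilde I=(u_I,u_I+|I|/n],\qquad \widetilde e_I(u)=e\big(n(u-u_I)/|I|\big).$$
Let $t_i$ be the rank of $U_i$ among all samples, minus $n-n_++t_I$. Then $e_I(R_i)=\int_{t_i-1}^{t_i}e(t/|I|)\,dt$ for every sample, active or not.

By (6), if either $t_i$ or $n(U_i-u_I)$ lies in $(0,|I|]$, they differ by at most $w=C\sqrt{|I|}\log n$. Thus $\|e_I(R_i)-\widetilde e_I(U_i)\|$ is at most the variation of $e(\cdot/|I|)$ on $[t_i-w-1,t_i+w]$. The $t_i$ are distinct integers, so
$$\sum_i\|e_I(R_i)-\widetilde e_I(U_i)\|\lesssim\sqrt{|I|}.\tag{7}$$
The same comparison shows that each $U_i$ lies in $O(\log n)$ of the intervals $\widetilde I$ of one family. Neither conclusion used that $I$ is long or inner, so both hold for the analogous $\widetilde J$ and $\widetilde e_J$.

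Put $\widetilde D_{IJ}=\sum_i\widetilde e_I(U_i)\widetilde e_J(V_i)^\top$. Suppressing arguments,
$$D_{IJ}-\widetilde D_{IJ}=\sum_i(e_I-\widetilde e_I)e_J^\top+\sum_i\widetilde e_I(e_J-\widetilde e_J)^\top .$$
By (7), the norms of the first term sum over $J$ to $\lesssim\sqrt{|I|}$. By (7) and the overlap bound, the norms of the second sum over $I$ to $\lesssim\sqrt{|J|}$. Consequently,
$$\sum_{I,J}\|D_{IJ}-\widetilde D_{IJ}\|^2\lesssim\sum_I|I|+\sum_J|J|\lesssim n .\tag{8}$$

*Step 2: concentration.* There are $O(n^2\log^2n)$ possible rectangles $\widetilde I\times\widetilde J$. For a fixed one, let $\widetilde N$ be its sample count, $\lambda=\mathbb E\widetilde N$ and $\overline D=\mathbb E\widetilde D$. By Bernstein's inequality, outside a further event of probability $\frac12n^{-3\beta-1}$, all these rectangles satisfy
$$\lambda\le2\widetilde N+C\log n,\qquad\|\widetilde D-\overline D\|\lesssim1+\sqrt\lambda .$$

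*Step 3: cancellation of the mean.* Since $I$ is inner, at least $|I|$ samples rank below it and at least $|I|$ rank above it. For large $C_1$, (6) then places $\widetilde I$ at distance at least $|\widetilde I|/2$ from 0 and 1.

The function $\Pi\widetilde e_I$ is orthogonal to polynomials of degree below $q$. Lemma 3 and the bound $\mathbb P(|Z_{ik}|>2\sqrt{\log n})\le n^{-2}$ give
$$\|\Pi\overline D\|=n\Big\|\iint\Pi\widetilde e_I(u)\,\widetilde e_J(v)^\top c_r(u,v)\,du\,dv\Big\|\lesssim n^{-1}.$$
Thus $\|\Pi\widetilde D\|^2\lesssim\widetilde N$ when $\widetilde N\ge1$, while $\widetilde D=0$ when $\widetilde N=0$. By the overlap bound, the counts $\widetilde N$ sum to $\lesssim n$. Combining this with (8) proves the lemma. ∎

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $E\subset(0,1)$ be an interval of length at least $2/n$, at distance at least $|E|/2$ from 0 and 1. Suppose $|r|\le1-\delta$, $|\Phi^{-1}(v)|\le2\sqrt{\log n}$ and $q\ge C_0\delta^{-1}\log n$. Then $c_r(\cdot,v)$ is uniformly within $n^{-2}$ of a polynomial of degree below $q$ on $E$.*

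**Proof.** Let $u_0=\Phi(z_0)\in E$ and $\varrho=1/\{4(1+|z_0|)\}$. On the complex disc $|z-z_0|\le\varrho$, we have $|\phi(z)/\phi(z_0)-1|<1/2$. Hence $\Phi$ is injective there. By Rouché's theorem, its image contains the open disc about $u_0$ of radius $\varrho\phi(z_0)/2$.

The Mills bound $\Phi(-|z|)\le2\phi(z)/(1+|z|)$ shows that this radius is at least $\min(u_0,1-u_0)/16\ge|E|/32$. The local inverses agree on the real line. They therefore extend $z=\Phi^{-1}(u)$ analytically to the $|E|/32$-neighborhood of $E$, where $|z|\le\sqrt{2\log n}+1$.

With $y=\Phi^{-1}(v)$,
$$c_r(u,v)=(1-r^2)^{-1/2}\exp\Big\{\frac{2rzy-r^2z^2-r^2y^2}{2(1-r^2)}\Big\}.$$
This is analytic in $u$ and bounded by $n^{C/\delta}$ on the neighborhood. The neighborhood contains a Bernstein ellipse for $E$ with an absolute parameter $\rho>1$. Truncating the Chebyshev series thus gives error $O(n^{C/\delta}\rho^{-q})$. ∎

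Let $\mathcal C$ be the set of bounded, possibly signed, densities on $[0,1]^2$ with both margins equal to one. For $\psi\in\mathcal C$ and a kernel $h$ of order $m$, define
$$\theta_h(\psi)=\frac1{m!}\int h(\{z_1,\dots,z_m\})\prod_l\psi(z_l)\,dz_l,\qquad\mu_{st}(\psi)=\iint x^sy^t\psi(x,y)\,dx\,dy .$$
Write $\mathsf L_s$ for the shifted Legendre polynomials.

**Lemma 4.** *Let $T$ have order at most $m$, with order-$m$ kernel $h$. For independent samples from a nonnegative $\psi\in\mathcal C$, we have $n^{-m}\mathbb ET\to\theta_h(\psi)$ and, almost surely, $n^{-s-t-1}M_{st}\to\mu_{st}(\psi)$. As $\psi$ ranges over such densities, any finite list of the $\mu_{st}$ covers an open set, and the values $\theta_h(\psi)$ determine $h$.*

**Proof.** The limits follow from counting subsets, the law of large numbers and the Glivenko–Cantelli theorem. For the open set, take $\psi=1+\sum_{1\le s,t\le k}a_{st}\mathsf L_s(x)\mathsf L_t(y)$ with small coefficients. The moments with $s,t\le k$ are an invertible affine function of these coefficients.

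For the last claim, arrange squares with sides $\lambda_1,\dots,\lambda_m$, summing to one, according to a given pattern. Put density $1/\lambda_l$ on square $l$. Then $\theta_h$ is a homogeneous polynomial of degree $m$ in the sides, so it is determined by its values on the simplex. Its coefficient of $\lambda_1\cdots\lambda_m$ is the value of $h$ on that pattern. ∎

**Lemma 5.** *If a kernel $h$ of order $m$ is $x$-flat and $y$-flat, then some moment polynomial is a pattern statistic of order at most $m$ whose order-$m$ kernel is $h$.*

**Proof.** The cases $m\le1$ are immediate, so let $m\ge2$.

*Step 1: $\theta_h$ depends on finitely many moments.* We use the iterated integrals of Chen (1957). Work in the tensor algebra over $\mathbb R[y]$, truncated above degree $m$. Regard $h$ as the linear functional
$$f_1\otimes\cdots\otimes f_m\longmapsto\int h(y_1\cdots y_m)\prod_lf_l(y_l)\,dy_l,$$
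extended by zero to lower degrees.

Let $\iota$ be the constant function one, viewed as an element of degree one, and put $\operatorname{ad}f=[\iota,f]$. Let $\mathcal W$ be the polynomials with integral zero. Let $\mathcal J$ be the two-sided ideal generated by $[f,\operatorname{ad}^tg]$ for $f,g\in\mathcal W$ and $t\ge0$.

By $x$-flatness, each $H_{ab}$ is almost everywhere a sum of a function free of $y_a$ and a function free of $y_b$. It therefore integrates to zero against $f(y_a)g(y_b)$. This says that $h$ vanishes on $\mathcal J$. The identity
$$[\operatorname{ad}^{s+1}f,\operatorname{ad}^tg]=\operatorname{ad}[\operatorname{ad}^sf,\operatorname{ad}^tg]-[\operatorname{ad}^sf,\operatorname{ad}^{t+1}g]$$
shows by induction that all elements $\operatorname{ad}^sf$ with $f\in\mathcal W$ commute modulo $\mathcal J$.

Let $\psi\in\mathcal C$ be a polynomial, and write $\psi(x,\cdot)=\iota+w(x)$ with $w(x)\in\mathcal W$. Solve $\Gamma'=\Gamma\,(\iota+w(x))$ with $\Gamma(0)=1$. The degree-$m$ part of $\Gamma(1)$ is the iterated integral over $x_1<\dots<x_m$, so $\theta_h(\psi)=h(\Gamma(1))$. Also,
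$$(\Gamma e^{-x\iota})'=(\Gamma e^{-x\iota})\sum_{s<m}\frac{x^s}{s!}\operatorname{ad}^sw(x).$$
The coefficients on the right commute modulo $\mathcal J$, and hence
$$\Gamma(1)\equiv\exp\Big\{\sum_{s<m}\frac1{s!}\operatorname{ad}^s\!\int_0^1x^sw(x)\,dx\Big\}\,e^{\iota}\pmod{\mathcal J}.$$

Thus deleting the terms $\mathsf L_s(x)\mathsf L_t(y)$ of $\psi$ with $s\ge m$ does not change $\theta_h$. By $y$-flatness, we may then delete those with $t\ge m$. It follows that $\theta_h(\psi)=Q(\mu(\psi))$, where $Q$ is a rational polynomial in the moments with $1\le s,t<m$. Convergence of Legendre expansions in $L^2$ extends this identity to all of $\mathcal C$.

*Step 2: $Q$ has weight at most $m$.* Give $\mu_{st}$ weight $s+t+1$. For $\psi\in\mathcal C$ and $0<\lambda<1$, let $\psi_\lambda$ equal $\lambda^{-1}\psi(x/\lambda,y/\lambda)$ on $[0,\lambda]^2$, $(1-\lambda)^{-1}$ on $(\lambda,1]^2$, and zero elsewhere. Splitting the $m$ points between the two squares shows that $\theta_h(\psi_\lambda)$ is a polynomial in $\lambda$ of degree at most $m$. Moreover,
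$$\mu_{st}(\psi_\lambda)=\lambda^{s+t+1}\mu_{st}(\psi)+\frac{(1-\lambda^{s+1})(1-\lambda^{t+1})}{(s+1)(t+1)(1-\lambda)} .$$
This has degree at most $s+t+1$, and its coefficient at that degree is $\mu_{st}(\psi)-1/\{(s+1)(t+1)\}$.

Let $Q_k\ne0$ be the part of $Q$ of highest weight $k$. The coefficient of $\lambda^k$ in $Q(\mu(\psi_\lambda))$ is $Q_k$ evaluated at these shifted moments. By Lemma 4, it is nonzero for some $\psi$. Hence $k\le m$.

*Step 3: returning to samples.* Replace $\mu_{st}$ by $M_{st}$ in $Q$, and multiply each monomial by the power of $n$ that brings its weight to $m$. Call the result $P$. Since $R_i=\sum_{i'}1(x_{i'}\le x_i)$, and likewise for $R'_i$, the statistic $P$ is a sum over $m$-tuples of samples of a function of their relative orders. Grouping tuples by their distinct members makes $P$ a pattern statistic of order at most $m$. Finally, $n^{-m}\mathbb EP\to Q(\mu(\psi))=\theta_h(\psi)$, so its order-$m$ kernel is $h$ by Lemma 4. ∎
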